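\documentclass[11pt]{article}
\usepackage[margin=23mm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sdp}{sdp}

\title{Sharp Locality of Warm Starts\\ for the MaxCut Semidefinite Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A solver for the MaxCut semidefinite program (SDP) can be warm-started from the solution for a slightly smaller graph. We ask which parts of such a warm start are still correct. For the dual solution, which is the iterate of a spectral bundle method, the question has an exact answer. If two weighted graphs agree on a vertex set $U$, and differ arbitrarily elsewhere, then their optimal multipliers satisfy
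\[
-L_U\preceq 4\Diag(y-y')_U\preceq L_U,
\]
where $L_U$ is the common block of their Laplacians. Conversely, every difference that satisfies these inequalities strictly occurs once each vertex is replaced by four copies. We deduce sharp decay laws in terms of effective conductance. We also show that one new vertex moves the multipliers of an unweighted bounded-degree graph by $\cO(1)$ in $\ell_2$, but by $\Theta(\sqrt n)$ in $\ell_1$ in the worst case. Finally, a warm start can be repaired to relative accuracy $\varepsilon$ by re-solving within distance $\cO(\varepsilon^{-1/2})$ of the change, and this radius is optimal. None of the results assumes strict complementarity or low rank.
\end{abstract}

\section{Introduction}

Spectral bundle methods \cite{HR,DG} and matrix sketching \cite{YTFUC} have made it possible to solve the MaxCut SDP \cite{GW} on graphs with millions of vertices. At this scale one would like to reuse a solution when the graph grows. Angell and McCallum \cite{AM} designed their solver, USBS, for that purpose. In their MaxCut experiments they remove the last 1\% of the vertices, solve the smaller SDP, and pad its solution with zeros. Most of their graphs are finite element meshes or geographic networks, where a vertex can be very far from every new one.

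This procedure relies on the old solution remaining nearly correct away from the new vertices. For the primal matrix, that can fail completely. The optimal matrix of a path has entries $\pm1$. If one new vertex closes the path into an odd cycle, the optimal vectors spread around a circle, and a constant fraction of the entries change by a constant.

Existing theory does not settle the matter for the dual solution. Lipschitz bounds for SDP solutions assume strict complementarity and nondegeneracy \cite{NO}, and strict complementarity can fail for MaxCut \cite{CT}. Their constants depend on the instance, and they do not say where in the graph the solution changes. Theorems on the spatial decay of sensitivity \cite{RT,SAZ} require a smooth problem with uniform second-order conditions.

\paragraph{Contributions.} We determine how the optimal multipliers on one part of a graph depend on the rest of it. Their change is bounded on both sides by the Laplacian (Theorem~\ref{thm:main}), and a converse shows that this is the only general restriction (Theorem~\ref{thm:converse}). It follows that the worst-case change at a vertex of bounded degree is of the order of the square root of its effective conductance to the modified region (Theorem~\ref{thm:decay}). We then find the worst-case error of the zero-padded warm start (Theorem~\ref{thm:total}). The lower bound uses unweighted graphs whose multipliers reproduce the currents of an electrical network (Theorem~\ref{thm:current}). Lastly, we give a repair procedure of optimal radius (Theorem~\ref{thm:repair}). The same technique shows that the locality of the MaxCut SDP, in the sense of distributed computing, is $\Theta(\varepsilon^{-1/2}\log n)$ (Theorem~\ref{thm:local}).

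\section{Preliminaries}

\subsection{The MaxCut Semidefinite Program}

Let $G$ be a graph on $n$ vertices with edge weights $w_{ij}\ge0$. Denote its adjacency matrix by $A$, its weighted degrees by $d_i$, its Laplacian by $L=\Diag(d)-A$, and its total edge weight by $W(G)$. The primal and dual programs are
\begin{align}
&\max\ \tfrac14\ip LX\quad\text{s.t.}\quad \diag(X)=\one,\ X\succeq0,\tag{P}\\
&\min\ \ip\one y\quad\text{s.t.}\quad 4\Diag(y)-L\succeq0.\tag{D}
\end{align}
Both are strictly feasible, so both attain a common value $\sdp(G)$. It lies between $W(G)/2$ and $W(G)$. The dual solution $y(G)$ is unique \cite{DP}, and we call its entries the \emph{multipliers}.

Write a feasible $X$ as the Gram matrix of unit vectors $v_i$, and put $\lambda_i=4y_i-d_i$. The dual slack matrix is then $\Diag(\lambda)+A$. A feasible pair is optimal exactly when $\lambda_iv_i+\sum_jw_{ij}v_j=0$ for all $i$. Since $\lambda_i\ge0$, every optimal pair satisfies
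\begin{equation}\label{eq:kkt}
4y_i=\sum_jw_{ij}(1-X_{ij})=d_i+\Big\|\sum_jw_{ij}v_j\Big\|.
\end{equation}
In particular $d_i/4\le y_i\le d_i/2$. Padding $y(G)$ with zeros is the same as adding isolated vertices to $G$. We omit isolated vertices from sums in which they would give a zero denominator.

\subsection{Energy and Conductance}

The \emph{energy} of a function $f$ on the vertices is $\cE(f)=f^\top Lf=\sum_{i<j}w_{ij}(f_i-f_j)^2$. Let $M_U$ denote the principal submatrix of $M$ indexed by $U$. Two graphs \emph{agree on} a common vertex set $U$ if $L_U=L'_U$. This holds whenever they have the same weighted edges meeting $U$. A function supported in $U$ then has the same energy in both graphs.

The effective conductance from $x\in U$ to the complement of $U$ is
\[
c_U(x)=\min\{\cE(f): f_x=1,\ f\text{ supported in }U\}\le d_x.
\]
Distances count edges of positive weight. We write $B_R$ for a ball of radius $R$, $\vol(S)=\sum_{i\in S}d_i$, and $[t]_+=\max\{t,0\}$.

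\section{Locality of the Multipliers}

Throughout this section, $y=y(G)$ and $y'=y(G')$.

\subsection{An Exact Description}

\begin{theorem}\label{thm:main}
If $G$ and $G'$ agree on $U$, then
\begin{equation}\label{eq:main}
-L_U\preceq4\Diag(y-y')_U\preceq L_U.
\end{equation}
\end{theorem}

The bound does not depend on how much the graphs differ outside $U$. To prove it, we cut off the primal solution of one graph with a function supported in $U$, and test the result against the dual slack of the other.

To state the converse, call $G$ a \emph{decoration} of a weighted graph $H$ if it is obtained as follows. Replace each vertex of $H$ by four copies. Replace each edge by a perfect matching between the copies of its ends, with the weight of that edge on all four matching edges. Then add any edges among the copies of each single vertex.

\begin{theorem}\label{thm:converse}
Let $H$ be a weighted graph with Laplacian $L$, let $U$ be a set of its vertices, and let $\delta\in\RR^U$. Say that $\delta$ is \emph{realizable} if there are decorations $G,G'$ of $H$ that agree on the copies of $U$, with $4(y-y')=\delta_x$ at every copy of every $x\in U$.
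\begin{enumerate}
\item If $\delta$ is realizable, then $-L_U\preceq\Diag(\delta)\preceq L_U$.
\item If $-L_U\prec\Diag(\delta)\prec L_U$, then $\delta$ is realizable. Moreover, $G'$ can be obtained from $G$ by adding edge weight only, with both SDPs having rank-one solutions and each copy of $x\in U$ having degree at most $2d_x$.
\end{enumerate}
\end{theorem}

Thus, when $L_U\succ0$, the closure of the set of realizable changes is exactly the spectrahedron in part~1. The proofs of both theorems are in Appendix~\ref{app:main}.

\subsection{Decay Away from the Change}

A potential whose signs alternate can satisfy \eqref{eq:main} through cancellation. The next theorem bounds the magnitudes of its entries.

\begin{theorem}\label{thm:decay}
If $G$ and $G'$ agree on $U$, then every $f$ supported in $U$ satisfies
\begin{equation}\label{eq:hardy}
\sum_{i\in U}\frac{(y_i-y_i')^2}{d_i}\,f_i^2\le\frac18\,\cE(f).
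\end{equation}
In particular, for $x\in U$, and for concentric balls $B_R\subset B_{2R}\subset U$ with integer $R\ge1$,
\begin{equation}\label{eq:decay}
|y_x-y_x'|\le\sqrt{\frac{d_x\,c_U(x)}8}
\qquad\text{and}\qquad
\sum_{i\in B_R}\frac{(y_i-y_i')^2}{d_i}\le\frac{\vol(B_{2R})}{16R^2}.
\end{equation}
For every $H$, every $U$ with $L_U\succ0$, and every $x\in U$, some pair of decorations of $H$ attains the first bound at the copies of $x$ within a factor of $16$.
\end{theorem}

The proof is in Appendix~\ref{app:decay}. On a mesh where $\vol(B_{2R})=\cO(\vol(B_R))$, the relative error of the warm start on $B_R$ is therefore $\cO(1/R)$ in degree-weighted root mean square.

\subsection{Total Error of the Warm Start}

We next include the vertices at which the graph changes.

\begin{theorem}\label{thm:total}
Let $G'$ be obtained from $G$ by adding vertices and edges, where the new edges have total weight $B$. Pad $y$ with zeros. Then
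\begin{equation}\label{eq:total}
\sum_i\frac{(y_i-y_i')^2}{d_i'}\le\frac B2
\qquad\text{and}\qquad
\|y-y'\|_1\le\sqrt{B\,W(G')}.
\end{equation}
There are absolute constants $c,d_0>0$ with the following property. For infinitely many $n$, there is a simple unweighted graph $G'$ with $n$ vertices and maximum degree at most $d_0$, and a graph $G$ obtained by deleting one vertex, such that $\|y-y'\|_1\ge c\sqrt n$.
\end{theorem}

The upper bounds are proved in Appendix~\ref{app:growth} and the lower bound in Appendix~\ref{app:lower}. Taking disjoint copies shows that, when a small fraction $\nu$ of the vertices of an unweighted bounded-degree graph is new, the worst-case $\ell_1$ error is $\Theta(\sqrt\nu\,n)$. The new vertices and their neighbors account for only $\cO(\nu n)$ of it.

\paragraph{Quadratic growth.} USBS minimizes $F(z)=\alpha[\lambda_{\max}(L/4-\Diag(z))]_++\ip\one z$, where $\alpha\ge2n$. Appendix~\ref{app:growth} also shows that every $z\in\RR^n$ satisfies
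\begin{equation}\label{eq:penalized}
\|z-y\|_2^2\le2g\,(\max_id_i+2g),\qquad g:=F(z)-\sdp(G).
\end{equation}
This bounds the additional error when the old problem is solved inexactly. It also gives quadratic growth on sublevel sets for every graph, a property that \cite{AM,DG} obtain from strict complementarity.

\section{Repairing a Warm Start}

Let $G$ and $G'$ have the same vertex set, after padding. Let $S$ consist of the ends of the edges whose weights differ. For an integer $R\ge1$, let $N_R$ be the subgraph of $G'$ with all vertices within distance $R$ of $S$, and all edges that have an end at distance less than $R$ from $S$.

One could cut $G'$ at the lightest of the $R$ layers around $S$, which loses weight up to $W(N_R)/R$. Rotating gradually from the local solution to the old one does better.

\begin{theorem}\label{thm:repair}
From optimal primal--dual pairs for $G$ and $N_R$, the formulas \eqref{eq:glue} produce a feasible pair $(X,z)$ for $G'$ with duality gap at most
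\[
\frac{\pi^2}8\cdot\frac{W(N_R)}{R^2}.
\]
This pair coincides with the old one on the vertices at distance greater than $R$ from $S$.

Conversely, for every $R$ there are unweighted graphs $G,G'$, differing by one vertex, such that every feasible $z$ for $G'$ that keeps the old multipliers on those vertices has $\ip\one z-\sdp(G')\ge W(N_R)/(75R^2)$. In these graphs $W(G')=\cO(W(N_R))$.
\end{theorem}

Since $W(N_R)\le2\sdp(G')$, radius $\lceil\pi/(2\sqrt\varepsilon)\rceil$ gives relative accuracy $\varepsilon$ for every graph and every change. The order of this radius cannot be improved.

\paragraph{Solving from local views.} The same formulas combine any number of local solutions. Call a deterministic algorithm \emph{$R$-local} if the vector $v_i$ and the multiplier $z_i$ that it outputs depend only on $n$, $\varepsilon$, and the ball of radius $R$ around $i$. The vertices carry arbitrary distinct identifiers, and computation is unrestricted.

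\begin{theorem}\label{thm:local}
Let $0<\varepsilon\le1/8$. There is an $\cO(\varepsilon^{-1/2}\log n)$-local algorithm that outputs, on every weighted graph, a feasible primal--dual pair with gap at most $\varepsilon\sdp(G)$. Every algorithm with this guarantee has radius $\Omega(\varepsilon^{-1/2}\log n)$ for infinitely many $n$, even on unweighted graphs of maximum degree six. The implied constants are absolute.
\end{theorem}

In comparison, finding a $(1-\varepsilon)$-approximate cut requires radius $\Omega(\varepsilon^{-1}\log n)$ \cite{CL}. The proofs of both theorems are in Appendix~\ref{app:repair}.

\section{Examples}

\subsection{Cycles and Grids}

The constant in Theorem~\ref{thm:main} is attained by unweighted graphs. An odd cycle of length $n$ and a path with $n+1$ vertices agree on a set $U$ of $n-1$ consecutive vertices. Their multipliers on $U$ are $\cos^2(\pi/2n)$ and $1$. Four times the difference is $2-2\cos(\pi/n)$, the least eigenvalue of $L_U$.

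Now let $U$ be a cube with $2R$ vertices per side inside a larger grid of fixed dimension, and let $x$ be a central vertex. The conductance $c_U(x)$ has order $1/R$, $1/\log R$, and $1$ in dimensions one, two, and at least three \cite{LP}. Table~\ref{tab:grid} gives the resulting worst cases. Its first row follows from Theorem~\ref{thm:decay}, and its second is verified in Appendix~\ref{app:decay}. In three dimensions, a change arbitrarily far away can alter an individual multiplier by a constant.

\begin{table}[h]
\centering
\caption{Worst-case change in the multipliers, over pairs of decorations of the grid that agree on the copies of $U$ and have bounded weighted degrees there.}\label{tab:grid}
\medskip
\begin{tabular}{lccc}
\hline
dimension & $1$ & $2$ & $\ge3$\\
\hline
at the center & $\Theta(R^{-1/2})$ & $\Theta((\log R)^{-1/2})$ & $\Theta(1)$\\
root mean square on the central cube of side $R$ & $\Theta(1/R)$ & $\Theta(1/R)$ & $\Theta(1/R)$\\
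\hline
\end{tabular}
\end{table}

\subsection{Electrical Networks}

The decorations above use small weights. Long-range effects also occur in unweighted graphs.

Let $H$ be a connected simple graph with distinct nonadjacent vertices $a,b$. Let $j_{xx'}=-j_{x'x}$ be the unit electrical flow from $a$ to $b$, and let $\varrho$ be the effective resistance between them. Build an unweighted graph $G$ with two vertices $p_x,q_x$ for each vertex $x$ of $H$. For each edge $xx'$ of $H$, use four new vertices to add
\begin{itemize}
\item a two-edge path from $p_x$ to $p_{x'}$, and another from $q_x$ to $q_{x'}$;
\item the triangles $\{p_x,q_{x'},u_{xx'}\}$ and $\{p_{x'},q_x,u_{x'x}\}$.
\end{itemize}
Obtain $G'$ by adding the edge $p_aq_b$ and a new vertex $o$ adjacent to $p_b$ and $q_a$. Give these three edges weight $\tau>0$.

\begin{theorem}\label{thm:current}
There is an absolute constant $K$ such that, if $\tau\varrho\le1/4$, then $y=y(G)$ and $y'=y(G')$ satisfy
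\[
\sum_{(x,x')}\Big(4\big(y'_{u_{xx'}}-y_{u_{xx'}}\big)+\tfrac35\,\tau j_{xx'}\Big)^2\le K\tau^3\varrho^2,
\]
where the sum is over ordered pairs of adjacent vertices of $H$.
\end{theorem}

Since $\sum_{(x,x')}(\tau j_{xx'})^2=2\tau^2\varrho$, the changes at the vertices $u_{xx'}$ are proportional to the currents, with relative $\ell_2$ error $\cO(\sqrt{\tau\varrho})$. The new edges twist the pair $(p_b,q_b)$ against $(p_a,q_a)$, and each triangle measures the twist across one edge of $H$. The proof is in Appendix~\ref{app:current}.

\subsection{Entity Resolution}

Theorem~\ref{thm:main} extends to signed costs and to some inequality constraints.

\begin{theorem}\label{thm:signed}
Consider two SDPs that maximize $\ip CX$ and $\ip{C'}X$ subject to $X\succeq0$, $\diag(X)=\one$, and further linear constraints. Suppose each has an optimal primal--dual pair with zero gap, and let $y,y'$ be the multipliers of the diagonal constraints. Let $U$ be a set of common indices whose rows in $C$ and $C'$ have the same nonzero entries. Suppose every further constraint involving a row in $U$ has the form $X_{ij}\ge0$ or $X_{ij}=0$ with $i\ne j$, and those with $i,j\in U$ are the same in both programs. Then every $f$ supported in $U$ satisfies
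\[
\Big|\sum_{i\in U}(y_i-y_i')f_i^2\Big|\le\sum_{i<j}|C_{ij}|(f_i-f_j)^2.
\]
\end{theorem}

For successive entity resolution SDPs in \cite{AM}, one can take $U$ to be the mentions that occur in none of the covering constraints $\sum_vX_{v\xi}\ge1$. The proof is in Appendix~\ref{app:signed}.

\section{Related Work}

\paragraph{Sensitivity of semidefinite programs.} Delorme and Poljak \cite{DP} proved that the MaxCut multipliers are unique. General perturbation theory is developed in \cite{BS,NO}, and Ding and Udell \cite{DU} study the conditioning of low-rank SDPs. De Carli Silva and Tun\c{c}el \cite{CT} examine when strict complementarity fails for MaxCut. Bhardwaj, Chen and Narayanan \cite{BCN} show that its primal optimal faces can encode general semidefinite feasibility. We are not aware of an earlier bound that locates the change in the multipliers within the graph. Lemma~\ref{lem:growth}, which gives \eqref{eq:total} and \eqref{eq:penalized}, is close to the convexity arguments for Pietsch factorization (see \cite{Tropp}), and we claim no novelty for it.

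\paragraph{Locality in optimization.} The closest work in aim is that of Rebeschini and Tatikonda \cite{RT}, who relate the sensitivity of smooth network flow problems to the Laplacian and use it for local reoptimization. Shin, Anitescu and Zavala \cite{SAZ} prove exponential decay for nonlinear programs under uniform regularity conditions. Table~\ref{tab:grid} shows that no such decay holds for the MaxCut SDP. Fan and Montanari \cite{FM} study local algorithms for SDPs on sparse random graphs. The exponential weights in our proof of Theorem~\ref{thm:local} are modeled on the decompositions of \cite{MPX}. Its lower bound uses the standard comparison of bipartite and nonbipartite graphs of large girth, with subdivided edges, as in \cite{CL}.

\paragraph{Schr\"odinger operators.} Several of our tools come from spectral theory. Identity \eqref{eq:ground} is a ground state representation. Hadamard products of slack and primal matrices also appear in the analysis of Burer--Monteiro methods \cite{BBV}. Comparing a solution with that of a bipartite graph in \eqref{eq:main} gives a discrete analogue of the stability inequality for harmonic maps into high-dimensional spheres \cite{KS}. Potentials bounded on both sides by a Laplacian are characterized in the continuum by Maz'ya and Verbitsky \cite{MV}. The passage from a potential to its square, used in \eqref{eq:hardy}, follows an idea of Damanik, Hundertmark, Killip and Simon \cite{DHKS}. The dual half of Lemma~\ref{lem:glue} is the IMS localization formula \cite{Simon}.

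\section{Conclusion}

We characterized how the optimal MaxCut multipliers on a region can respond to changes outside it. This gave sharp bounds on the error of a warm start, both locally and in total, and we determined the radius needed to repair one. Our results concern the solutions themselves and do not give the running time of a particular solver. The lower bounds in Table~\ref{tab:grid} use weights, and we leave open whether its first row is also sharp for unweighted meshes.

\appendix

\section{Proofs of the Laplacian Bound and Its Converse}\label{app:main}

Let $(X,y)$ be optimal for $G$, and let $\circ$ denote the entrywise product. By \eqref{eq:kkt} and $X_{ij}\ge-1$, every $f$ satisfies
\begin{equation}\label{eq:ground}
\begin{aligned}
f^\top(L\circ X)f&=\sum_{i<j}w_{ij}\big[(1-X_{ij})(f_i^2+f_j^2)+X_{ij}(f_i-f_j)^2\big]\\
&=4\sum_iy_if_i^2+\sum_{i<j}w_{ij}X_{ij}(f_i-f_j)^2\ \ge\ 4\sum_iy_if_i^2-\cE(f).
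\end{aligned}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

Since $y'$ is feasible for $G'$ and $L_U=L'_U$, the matrix $4\Diag(y')_U-L_U$ is positive semidefinite. By the Schur product theorem, so is its entrywise product with $X_U$. Hence, for $f$ supported in $U$,
\[
4\sum_iy_i'f_i^2\ge f^\top(L\circ X)f\ge4\sum_iy_if_i^2-\cE(f).
\]
This is the upper bound in \eqref{eq:main}. Exchanging the graphs gives the lower bound. \qed

\subsection{Proof of Theorem~\ref{thm:converse}}

For part~1, apply Theorem~\ref{thm:main} to functions that are constant on the copies of each vertex. Both quadratic forms are four times the corresponding forms on $H$.

For part~2, let $A$ and $d$ refer to $H$. Label the copies of $x$ by $(x,s,k)$ with $s,k\in\{\pm1\}$. Given nonnegative vectors $\alpha,\beta$, define a decoration by joining $(x,s,k)$ to
\[
\begin{array}{llll}
(x',-s,k)&\text{with weight }w_{xx'},\qquad&(x,-s,-k)&\text{with weight }\alpha_x,\\
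(x,s,-k)&\text{with weight }\beta_x,&(x,-s,k)&\text{with weight }\alpha_x+\beta_x.
\end{array}
\]
The functions on its vertices split orthogonally into those of the forms $g_x$, $g_xk$, $g_xs$ and $g_xsk$. On these four subspaces its adjacency matrix acts, respectively, as
\[
A+2\Diag(\alpha+\beta),\qquad A,\qquad -A-2\Diag(\alpha),\qquad -A-2\Diag(\beta).
\]

Give every copy of $x$ the value $\lambda_x=d_x+2\alpha_x$. The first two blocks of the slack matrix dominate $\Diag(d)+A\succeq0$. The last two are $L$ and $L+2\Diag(\alpha-\beta)$. The sign vector $s$ lies in the kernel. Therefore, if $L+2\Diag(\alpha-\beta)\succeq0$, then this $\lambda$ and the rank-one matrix given by $s$ are optimal. In the same way, if $L-2\Diag(\alpha-\beta)\succeq0$, then $\lambda_x=d_x+2\beta_x$ and the sign vector $sk$ are optimal.

On $U$, set $\alpha=[\delta]_+/2$ and $\beta=[-\delta]_+/2$ in both graphs. Outside $U$, set $(\alpha,\beta)=(M,0)$ in $G$ and $(\alpha,\beta)=(M,2M)$ in $G'$. We use the first condition for $G$ and the second for $G'$. The two matrices to be checked have $U$-blocks $L_U\pm\Diag(\delta)\succ0$, and their remaining diagonal block is that of $L+2MI$. By Schur complements, both are positive semidefinite for large $M$.

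At a copy of $x\in U$, both graphs have degree $d_x+|\delta_x|<2d_x$. Hence $4(y-y')=2\alpha_x-2\beta_x=\delta_x$ there. \qed

\subsection{Proof of Theorem~\ref{thm:signed}}\label{app:signed}

Let $X$ be optimal for the first program, and let $Z,Z'$ be the optimal slack matrices. In the rows of $U$ we have $Z=\Diag(y)-C-N$, where $N$ holds the multipliers of the single-entry constraints, and likewise for $Z'$. Complementarity gives $N_{ij}X_{ij}=0$ and $ZX=0$. Thus $y_i=\sum_jC_{ij}X_{ij}$ for $i\in U$. The constraints within $U\times U$ are shared, so $N'_{ij}X_{ij}\ge0$ there. For $f\ge0$ supported in $U$,
\[
0\le f^\top(Z'_U\circ X_U)f\le\sum_iy_i'f_i^2-f^\top(C\circ X)f=\sum_i(y_i'-y_i)f_i^2+\sum_{i<j}C_{ij}X_{ij}(f_i-f_j)^2.
\]
Now use $|X_{ij}|\le1$ and exchange the programs. For general $f$, apply the result to $|f|$. \qed

\section{Proofs of the Error Bounds}

\subsection{Proof of Theorem~\ref{thm:decay}}\label{app:decay}

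Put $\delta=4(y-y')$ on $U$. For $f,g$ supported in $U$, applying \eqref{eq:main} to $f+g$ and $f-g$ gives
\[
4\sum_i\delta_if_ig_i\le\cE(f+g)+\cE(f-g)=2\cE(f)+2\cE(g).
\]
Let $T=\sum_i\delta_i^2f_i^2/d_i$ and $g_i=\delta_if_i/(2d_i)$. The left side equals $2T$, and $\cE(g)\le2\sum_id_ig_i^2=T/2$. Hence $T\le2\cE(f)$, which is \eqref{eq:hardy}.

The first bound in \eqref{eq:decay} follows by taking the minimizer that defines $c_U(x)$. For balls centered at $x$, the second follows from $f_i=\min\{1,[2-\dist(x,i)/R]_+\}$, which has energy at most $\vol(B_{2R})/(2R^2)$.

\paragraph{Sharpness at a vertex.} In $H$, write $c=c_U(x)$ and $t=\sqrt{d_xc}/4$. Set $\delta_x=t$, and $\delta_i=-tw_{xi}/d_x$ for the other $i\in U$. For $f$ supported in $U$,
\[
\sum_i\delta_if_i^2=\frac t{d_x}\sum_iw_{xi}\big[2f_x(f_x-f_i)-(f_x-f_i)^2\big].
\]
By Cauchy--Schwarz, $f_x^2\le\cE(f)/c$ and $c\le d_x$, its absolute value is at most
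\[
t\Big(\frac2{\sqrt{d_xc}}+\frac1{d_x}\Big)\cE(f)\le\frac34\,\cE(f).
\]
Theorem~\ref{thm:converse} therefore gives a change of $\sqrt{d_xc}/16$ at the copies of $x$. Each copy has degree at most $2d_x$, and lifting the minimizer shows that its conductance is at most $4c$. So the first bound in \eqref{eq:decay} is at most $\sqrt{d_xc}$. \qed

\paragraph{The second row of Table~\ref{tab:grid}.} For the upper bound, apply \eqref{eq:hardy} to the lift of a function that equals $1$ on the central cube, vanishes outside $U$, and has slope $\cO(1/R)$. For the lower bound, set $\delta_x=(-1)^{x_1}/(3R)$, and pair consecutive vertices of $U$ along the first coordinate. Cauchy--Schwarz gives $|\sum_x\delta_xf_x^2|\le\sqrt{2\cE(f)}\,\|f\|/(3R)$. Summing differences along lines gives $\|f\|^2\le4R^2\cE(f)$. Since $2\sqrt2<3$, Theorem~\ref{thm:converse} applies, and every multiplier over $U$ changes by $1/(12R)$.

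\subsection{Proofs of \eqref{eq:total} and \eqref{eq:penalized}}\label{app:growth}

\begin{lemma}\label{lem:growth}
If $z$ is dual feasible for $G$ and $y=y(G)$, then $\sum_i(z_i-y_i)^2/z_i\le\ip\one z-\sdp(G)$.
\end{lemma}

\begin{proof}
For an optimal $X$, the matrix $M=(L\circ X)/4$ satisfies $0\preceq M\preceq\Diag(z)$ and $M\one=y$. Expanding $(f-\one)^\top M(f-\one)\ge0$ gives $\sum_iz_if_i^2\ge\sum_iy_i(2f_i-1)$. Taking $f_i=y_i/z_i$ yields $\sum_iy_i^2/z_i\le\sum_iy_i$, which is equivalent to the claim.
\end{proof}

In Theorem~\ref{thm:total}, $y'$ is feasible for the padded graph $G$, because $L'\succeq L$. Also $\sdp(G')-\sdp(G)\le B$. The lemma gives $\sum_i(y_i'-y_i)^2/y_i'\le B$. The first bound in \eqref{eq:total} follows from $y_i'\le d_i'/2$. The second follows from Cauchy--Schwarz and $\sum_iy_i'\le W(G')$.

For \eqref{eq:penalized}, let $t=[\lambda_{\max}(L/4-\Diag(z))]_+$. Then $\hat z=z+t\one$ is feasible, and $g=\ip\one{\hat z}-\sdp(G)+(\alpha-n)t$. Hence $t\le g/n$ and $\sum_i(\hat z_i-y_i)^2/\hat z_i\le g$. Each term of this sum is at least $\hat z_i-2y_i$, so $\hat z_i\le d_i+g$. Therefore
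\[
\|z-y\|^2\le2\|\hat z-y\|^2+2nt^2\le2g(\max_id_i+g)+2g^2.
\]

\section{Proofs for Electrical Networks}

\subsection{Proof of Theorem~\ref{thm:current}}\label{app:current}

We bound the optimal value of $G'$ from below with a planar configuration. We then show that any configuration that does as well must follow the currents. We use the name of a vertex for its unit vector, and put $\kappa=\tau\varrho$. All implied constants are absolute.

Write $j_{xx'}=h_{x'}-h_x$ for a potential $h$. Then $h_b-h_a=\varrho=\sum_{xx'}j_{xx'}^2$, where such sums take each edge of $H$ once. The maximum principle gives $|j_{xx'}|\le\varrho$. Define
\[
\xi_x=(p_x,q_x),\qquad s_{xx'}=\|p_x+q_{x'}\|-1,\qquad\omega_{xx'}=\ip{p_{x'}}{q_x}-\ip{p_x}{q_{x'}},
\]
\[
e_{xx'}=s_{xx'}^2+s_{x'x}^2+\tfrac12\|\xi_{x'}-\xi_x\|^2,\qquad E=\sum_{xx'}e_{xx'}.
\]

\paragraph{The objective.} The edges of $G$ are partitioned into cliques $Q$ of size two and three. Each contributes $|Q|^2-\|\sum_{v\in Q}v\|^2$ to $\ip LX$. Call the subtracted term its \emph{loss}, and put $\Gamma=\sum_Q|Q|^2$.

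All losses can be made zero by taking $p_x=p$ and $q_x=q$ at angle $2\pi/3$. This configuration is thus optimal for $G$, and \eqref{eq:kkt} gives $4y_{u_{xx'}}=3$. At an optimum of $G'$, the same formula gives
\begin{equation}\label{eq:read}
4\big(y'_{u_{xx'}}-y_{u_{xx'}}\big)=s_{xx'}.
\end{equation}

The triangle containing $u_{xx'}$ loses at least $s_{xx'}^2$, with equality for the best $u_{xx'}$. The path from $p_x$ to $p_{x'}$ loses at least $\|p_x-p_{x'}\|^2/2$, and likewise for $q$. So the total loss is at least $E$. For the best choice of $o$, the three new edges contribute
\[
\tau\big(2-2\ip{p_a}{q_b}\big)+\tau\big(4+2\|p_b+q_a\|\big)=\tau\big(9+2\omega_{ab}-s_{ba}^2\big).
\]
Every configuration therefore satisfies $\ip{L'}X\le\Gamma+9\tau+2\tau\omega_{ab}-E$.

\paragraph{A planar configuration.} Place $p_x$ at angle $\theta_x=\frac{2\sqrt3}5\tau h_x$ and $q_x$ at angle $\theta_x+2\pi/3$. Choose the other vectors optimally. For an edge of $H$, let $\phi=\theta_{x'}-\theta_x$, so that $|\phi|\le\kappa$. Each of its two paths loses $4-4\cos(\phi/2)\le\phi^2/2$. Its two triangles lose $(2\cos(\pi/3\pm\phi/2)-1)^2=\frac34\phi^2+\cO(|\phi|^3)$. The total loss is thus at most
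\[
\big(\tfrac52+\cO(\kappa)\big)\tfrac{12}{25}\tau^2\varrho=\big(\tfrac65+\cO(\kappa)\big)\tau^2\varrho.
\]
Also $\omega_{ab}=\sqrt3\sin(\theta_b-\theta_a)=\frac65\kappa+\cO(\kappa^3)$ and $s_{ba}^2=\cO(\kappa^2)$.

From now on, fix an optimal configuration for $G'$. Comparing it with the planar one, and with the untwisted one of value $\Gamma+9\tau$, gives
\begin{equation}\label{eq:gain}
2\tau\omega_{ab}-E\ge\big(\tfrac65-\cO(\kappa)\big)\tau^2\varrho\qquad\text{and}\qquad2\tau\omega_{ab}\ge E.
\end{equation}

\paragraph{Summing along the flow.} We have $\omega_{xx'}=\sigma(\xi_x,\xi_{x'})$ for an alternating bilinear form $\sigma$ with $|\sigma(\xi,\xi')|\le\|\xi\|\|\xi'\|$. Along a path from $a$ to $b$ with successive values $\xi_0,\dots,\xi_k$,
\[
\Big|\sum_i\sigma(\xi_i,\xi_{i+1})-\omega_{ab}\Big|=\Big|\sum_i\sigma(\xi_i-\xi_0,\xi_{i+1}-\xi_i)\Big|\le\frac12\Big(\sum_i\|\xi_{i+1}-\xi_i\|\Big)^2.
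\]
The flow $j$ is acyclic, so it is the mean of a random directed path that uses each edge with probability $|j_{xx'}|$. The currents on each such path sum to $\varrho$. By Cauchy--Schwarz, the right side is at most $\varrho/2$ times the sum of $\|\xi_{x'}-\xi_x\|^2/|j_{xx'}|$ over the path. Taking expectations gives
\begin{equation}\label{eq:stokes}
\Big|\omega_{ab}-\sum_{xx'}j_{xx'}\omega_{xx'}\Big|\le\varrho E.
\end{equation}
Furthermore, $|\omega_{xx'}|=|\sigma(\xi_x,\xi_{x'}-\xi_x)|\le2\sqrt{e_{xx'}}$. Hence \eqref{eq:gain} and \eqref{eq:stokes} give $E\le4\tau\sqrt{\varrho E}+2\kappa E$. Since $\kappa\le1/4$,
\begin{equation}\label{eq:apriori}
E\le64\tau^2\varrho.
\end{equation}

\paragraph{A single edge.} Fix an edge and abbreviate $s=s_{xx'}$, $s'=s_{x'x}$, $e=e_{xx'}$ and $\omega=\omega_{xx'}$. Let $t=\frac65\tau j_{xx'}$ and $r_{xx'}=(s+t/2)^2+(s'-t/2)^2$. We bound $t\omega$ in two ways.

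First, $\ip{p_x}{q_{x'}}=-\frac12+s+\frac12s^2$, so $\omega=s'-s+\frac12(s'^2-s^2)$. Expanding $r_{xx'}$ gives
\begin{equation}\label{eq:edge1}
t\omega\le s^2+s'^2+\tfrac12t^2-r_{xx'}+\tfrac12|t|e.
\end{equation}

Second, let $\bar p=(p_x+p_{x'})/2$ and $\bar q=(q_x+q_{x'})/2$. These are orthogonal to $p_{x'}-p_x$ and $q_{x'}-q_x$, respectively. Hence
\[
\omega=\ip{p_{x'}-p_x}{\bar q+\bar p/2}-\ip{q_{x'}-q_x}{\bar p+\bar q/2}.
\]
The vectors $q_{x'}+p_x/2$ and $p_x+q_{x'}/2$ have squared norm $\frac34+s+\frac12s^2\le(\frac{\sqrt3}2+|s|)^2$. The same holds with $x,x'$ exchanged and $s'$ in place of $s$. By averaging, $\bar q+\bar p/2$ and $\bar p+\bar q/2$ have norm at most $\frac{\sqrt3}2+\sqrt e$. Thus $|\omega|\le\sqrt{3/2}\,\|\xi_{x'}-\xi_x\|+2e$, and
\begin{equation}\label{eq:edge2}
\tfrac23t\omega\le\tfrac12\|\xi_{x'}-\xi_x\|^2+\tfrac13t^2+\tfrac43|t|e.
\end{equation}
Adding \eqref{eq:edge1} and \eqref{eq:edge2}, and using $|t|\le6\kappa/5$, we obtain
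\[
2\tau j_{xx'}\omega_{xx'}\le(1+3\kappa)e_{xx'}+\tfrac65\tau^2j_{xx'}^2-r_{xx'}.
\]

\paragraph{Combining the bounds.} Summing over the edges and applying \eqref{eq:stokes} gives
\[
2\tau\omega_{ab}-E\le\tfrac65\tau^2\varrho+5\kappa E-\sum_{xx'}r_{xx'}.
\]
With \eqref{eq:gain} and \eqref{eq:apriori}, this shows that $\sum_{xx'}r_{xx'}=\cO(\kappa\tau^2\varrho)$. By \eqref{eq:read}, that sum is the one in the theorem. \qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:total}}\label{app:lower}

Let $\ell\ge2$ be a power of two. Take two complete binary trees with $\ell$ leaves and roots $a,b$, and join corresponding leaves by paths of $\ell$ edges. Let $H$ consist of $D$ copies of this graph, identified at $a$ and at $b$. By symmetry, each of the $D\ell^2$ path edges carries current $1/(D\ell)$, and $\varrho<3/D$.

Take $\tau=1$ and $D\ge12$. Apply Theorem~\ref{thm:current} and Cauchy--Schwarz to the $2D\ell^2$ vertices $u_{xx'}$ of the path edges. This gives
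\[
4\|y(G')-y(G)\|_1\ge\tfrac65\ell-\ell\sqrt{18K/D},
\]
which is at least $\ell$ for a large enough absolute constant $D$. The graph $G'$ is simple and unweighted, with $\Theta(\ell^2)$ vertices and maximum degree at most $6D+1$.

Consecutive graphs in the sequence $G,\ G-p_a,\ G'-o,\ G'$ differ by the insertion or deletion of one vertex. By the triangle inequality, one of the three steps moves the padded multipliers by at least $\ell/12$ in $\ell_1$. \qed

\section{Proofs for Local Repair}\label{app:repair}

\begin{lemma}\label{lem:glue}
Let $\varphi_1,\dots,\varphi_k$ be real functions on the vertices of $G$ with $\sum_c\varphi_c(i)^2=1$ for all $i$. Suppose $G_c$ agrees with $G$ on the support of $\varphi_c$, and let $(X^c,y^c)$ be optimal for $G_c$. Put $\gamma_{ij}=\frac12\sum_c(\varphi_c(i)-\varphi_c(j))^2$ and
\begin{equation}\label{eq:glue}
X_{ij}=\sum_c\varphi_c(i)\varphi_c(j)X^c_{ij},\qquad z_i=\sum_c\varphi_c(i)^2y_i^c+\frac14\sum_jw_{ij}\gamma_{ij}.
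\end{equation}
Then $(X,z)$ is feasible for $G$, and its duality gap is at most $\frac12\sum_c\cE(\varphi_c)$.
\end{lemma}

\begin{proof}
The matrix $X$ has unit diagonal and is a sum of positive semidefinite matrices. Let $\bar y_i=\sum_c\varphi_c(i)^2y_i^c$ and $\Phi_c=\Diag(\varphi_c)$. By agreement, and because $\sum_c\varphi_c(i)\varphi_c(j)=1-\gamma_{ij}$,
\[
0\preceq\sum_c\Phi_c\big(4\Diag(y^c)-L\big)\Phi_c=4\Diag(\bar y)-L-A\circ\gamma.
\]
Adding $\Diag((A\circ\gamma)\one)+A\circ\gamma\succeq0$ shows that $z$ is feasible.

Its value satisfies $4\ip\one z=4\ip\one{\bar y}+\sum_c\cE(\varphi_c)$. Applying \eqref{eq:ground} in each $G_c$ with $f=\varphi_c$ gives $\ip LX\ge4\ip\one{\bar y}-\sum_c\cE(\varphi_c)$. Subtracting proves the bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:repair}}

Let $\theta_i=\frac\pi2\min\{1,\dist(i,S)/R\}$. Then $G$ agrees with $G'$ on the support of $\sin\theta$, and $N_R$ agrees with $G'$ on the support of $\cos\theta$. In $G'$,
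\[
\cE(\sin\theta)+\cE(\cos\theta)\le\cE(\theta)\le\frac{\pi^2W(N_R)}{4R^2}.
\]
Lemma~\ref{lem:glue}, applied to $G'$, gives the stated gap. A vertex at distance greater than $R$ from $S$ has $\theta=\pi/2$, as do all its neighbors. So \eqref{eq:glue} leaves the old solution unchanged on such vertices.

For the converse, let $G'$ be the cycle of length $n=8R+9$, and delete one vertex to obtain $G$. The vertices at distance greater than $R$ from $S$ form an arc of $k=6R+6$ vertices, with old multipliers equal to $1$. Label the cycle $0,\dots,n-1$ so that this arc is $\{1,\dots,k\}$. Define
\[
g_i=(-1)^i\min\Big\{1,\frac{2i}{k+1}-1\Big\}.
\]
Then $g_i^2=1$ off the arc, and the sum of $(g_i+g_j)^2$ over the edges is $4/(k+1)$. Hence $g^\top L'g/4=\|g\|^2-1/(k+1)$. If $z$ is feasible and equals $1$ on the arc, testing its slack matrix against $g$ gives
\[
\ip\one z\ge n-\frac1{k+1}\ge n-\frac4{3n}.
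\]
On the other hand, $\sdp(G')=n\cos^2(\pi/2n)\le n-9/(4n)$. The difference is at least $11/(12n)$. The claim follows because $n\le17R$ and $W(N_R)=2R+2\le4R$. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

\paragraph{Upper bound.} Let $\ell=8/\sqrt\varepsilon$ and $\eta=1/(2\sqrt n)$. For vertices $i$ and $c$, put
\[
a_i(c)=\big[e^{-\dist(i,c)/\ell}-\eta\big]_+,\qquad\varphi_c(i)=a_i(c)/\|a_i\|.
\]
We have $\|a_i\|\ge1-\eta\ge1/2=\eta\sqrt n$. For adjacent $i,j$,
\[
|a_i(c)-a_j(c)|\le(e^{1/\ell}-1)(a_i(c)+\eta),
\]
so $\|a_i-a_j\|\le4\|a_i\|/\ell$. The normalized vectors thus differ by at most $8/\ell$, and $\sum_c\cE(\varphi_c)\le64W(G)/\ell^2$.

Let $G_c$ consist of the support of $\varphi_c$ and the edges meeting it. Choose its optimal vectors $v^c_i$ by a fixed rule. Lemma~\ref{lem:glue} gives a feasible pair with gap at most $\varepsilon W(G)/2\le\varepsilon\sdp(G)$. Its primal vectors are $v_i=\bigoplus_c\varphi_c(i)v_i^c$, with summands indexed by identifiers. Both $v_i$ and $z_i$ are determined within distance $2\ell\ln(2\sqrt n)+2$ of $i$.

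\paragraph{Lower bound.} We use the following result of \cite{LPS}. For every prime $q\equiv1\pmod{20}$, there is a $6$-regular graph on $N=q(q^2-1)/2$ vertices with girth at least $2\log_5q$ and least adjacency eigenvalue at least $-2\sqrt5$.

Let $\ell$ be the largest odd integer at most $(8\varepsilon)^{-1/2}$, and take $q\ge\ell$. Replace each edge of this graph by a path of $\ell$ edges. The resulting graph $J$ has $m=3N\ell$ edges. For unit vectors on a path of odd length,
\[
v_0+v_\ell=\sum_{i=0}^{\ell-1}(-1)^i(v_i+v_{i+1}),\qquad\text{so}\qquad\sum_{i=0}^{\ell-1}\|v_i+v_{i+1}\|^2\ge\frac{\|v_0+v_\ell\|^2}\ell.
\]
By the eigenvalue bound, the quantities $\|v_0+v_\ell\|^2$ sum over all paths to at least $(6-2\sqrt5)N\ge3N/2$. Each edge contributes $1-\|v_i+v_j\|^2/4$ to the objective. Hence
\[
\sdp(J)\le m-\frac{3N}{8\ell}=\Big(1-\frac1{8\ell^2}\Big)m\le(1-\varepsilon)m.
\]

Let $J_1$ be two disjoint copies of $J$, and let $J_2$ be the bipartite double cover of $J$. They have the same number $n\le3q^4$ of vertices. If $2R+1<2\ell\log_5q$, then corresponding balls of radius $R$ in $J_1$ and $J_2$ are isomorphic rooted trees. With uniformly random identifiers, an $R$-local algorithm therefore has the same expected dual value on both graphs.

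On $J_2$, feasibility forces a value of at least $2m$. On $J_1$, the guarantee forces a value of at most $(1+\varepsilon)(1-\varepsilon)2m<2m$. This contradiction shows that $R\ge\ell\log_5q-\frac12=\Omega(\varepsilon^{-1/2}\log n)$. \qed

\end{document}
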